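# The price of limited lookahead in the strong invariance principle for cyclic MCMC samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong invariance principle (SIP) couples the partial sums of a Markov chain Monte Carlo (MCMC) sampler with a Gaussian random walk. The walk at time $t$ is usually allowed to depend on output far beyond time $t$. We find the optimal error exponent when it may depend only on the first $t+t^\beta$ iterations. We consider time in-homogeneous cyclic samplers that are polynomially ergodic of every order, and vector-valued functions with all moments finite and a nonsingular asymptotic covariance matrix. If the long-run third cumulant is nonzero, the infimum of the attainable exponents is
$$\min\{1/10,\ (1-2\beta)_+/6\}.$$
In this case a lookahead of up to $t^{1/5}$ does not change the exponent, and every positive exponent is attainable exactly when $\beta\ge 1/2$. We also give the formula when the first nonzero cumulant beyond the second has any higher order. Two Gibbs samplers show that a cyclic chain can need either more or less lookahead than its homogeneous subchains.

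## 1. Introduction

A cyclic MCMC sampler applies $k$ transition kernels in rotation, each preserving the target distribution $\pi$. Deterministic scan Gibbs samplers are the main example. Let $\{X_t\}_{t\ge0}$ be the resulting chain, let $f$ take values in $\mathbb R^d$, and put $\theta=\pi(f)$. Write $\Sigma$ for the asymptotic covariance matrix of the sample mean. An SIP with exponent $\rho$ is a coupling of the chain with i.i.d. standard normal vectors $C(1),C(2),\dots$ such that, almost surely,
$$
R(n):=\sum_{t=1}^n\{f(X_t)-\theta\}-\Sigma^{1/2}B(n)=O(n^\rho),\qquad B(n)=\sum_{t=1}^nC(t). \tag{1}
$$

Li and Qin (2024) prove (1) for cyclic samplers under polynomial ergodicity, moment assumptions and a one-step minorization condition. At best they obtain every $\rho>1/4$. They apply the result to batch means and to a sequential termination rule.

A sequential rule sees only the output produced so far, but the Gaussian walk in (1) is under no such restriction. For instance, dyadic constructions start from the sum over a whole stretch $(2^i,2^{i+1}]$, so $B(t)$ uses on the order of $t$ future iterations. We ask how far the exponent $1/4$ can be lowered when $B(t)$ may use only $t^\beta$ future iterations. We call this number the *lookahead*.

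Assume that the sampler is polynomially ergodic of every order, that $f$ has all moments, and that $\Sigma$ is positive definite. These ergodicity and moment assumptions are stronger than those of Li and Qin, but their minorization condition is not needed. Let $m\ge3$ be the order of the first nonzero long-run cumulant beyond the second. For $m<\infty$, define
$$
\rho_m=\frac1{2+(m-2)2^m},\qquad \beta_m=\frac1{2+(m-3)2^{m-1}},\qquad
\rho_*(\beta)=\min\Big\{\rho_m,\ \frac{(1-\beta/\beta_m)_+}{2^m-2}\Big\}. \tag{2}
$$
We prove that, for each such sampler, every exponent above $\rho_*(\beta)$ is attainable with lookahead $t^\beta$, and no exponent below it is.

| $m$ | $\rho_*(\beta)$ | constant for | zero for |
|---|---|---|---|
| 3 | $\min\{1/10,(1-2\beta)_+/6\}$ | $\beta\le1/5$ | $\beta\ge1/2$ |
| 4 | $\min\{1/34,(1-10\beta)_+/14\}$ | $\beta\le1/17$ | $\beta\ge1/10$ |
| 5 | $\min\{1/98,(1-34\beta)_+/30\}$ | $\beta\le1/49$ | $\beta\ge1/34$ |

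Much is known when the lookahead is unrestricted. Komlós, Major and Tusnády (1975, 1976), henceforth KMT, obtain error $O(\log n)$ for i.i.d. variables with exponential moments. For Markov chains, the bounds of Csáki and Csörgő (1995) and Banerjee and Vats (2022) stop at exponent $1/4$. Under one-step minorization, Merlevède and Rio (2015) reach $O(\log n)$ for bounded real functions of geometrically ergodic chains, and Pengel, Yang and Zhou (2024) obtain nearly optimal multivariate rates. X. Li and Wu (2026) give sharp dependence conditions for the rate $o(n^{1/p})$ for vector-valued functions of i.i.d. innovations. None of these theorems limits the lookahead.

Couplings without lookahead are the causal couplings of optimal transport (Lassalle, 2018). Bartl et al. (2025) allow a time delay, and concatenate independent KMT couplings to approximate a random walk. With blocks of length $L$, this gives error $\sqrt{n/L}$ up to logarithms, and it limits the lookahead in both directions. At $L=\sqrt n$ this error is $n^{1/4}$, whereas (2) gives exponent zero under our one-sided restriction. We know of no published determination of the optimal exponent as a function of the lookahead, even for random walks.

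Both of our proofs study the conditional moments of the chain's partial sum given the past of the Gaussian walk. A nonzero $m$th cumulant makes the $m$th of these moments drift. A drift in one moment can be offset only by fluctuations of the lower ones, and the lookahead determines how much room these have. The lower bound turns this into a sequence of inequalities. The upper bound uses a feedback rule that nearly attains each of them.

Section 2 gives the definitions. Section 3 contains the main results and their proofs, with auxiliary lemmas proved in the appendices. Section 4 treats two Gibbs samplers.

## 2. Preliminaries

### 2.1. Cyclic chains and the sweep chain

Let $K_1,\dots,K_k$ be Markov kernels on a countably generated space, each leaving $\pi$ invariant. The transition from $X_{kt+i-1}$ to $X_{kt+i}$ follows $K_i$. The law of $X_0$ is arbitrary, and $k=1$ is allowed. Put $\tilde K=K_1\cdots K_k$.

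**Condition A.**

1. The kernel $\tilde K$ is Harris ergodic. For every $q>0$ there is a $\pi$-integrable $M_q$ such that $\|\tilde K^t(x,\cdot)-\pi\|_{\rm TV}\le M_q(x)t^{-q}$ for all $x$ and $t\ge1$.
2. For every $p<\infty$, $\pi(\|f\|^p)<\infty$.
3. The matrix $\Sigma=\lim_n n^{-1}\mathrm{Var}_\pi\{\sum_{t=1}^nf(X_t)\}$ is positive definite.

Geometric ergodicity implies the first part. The first two parts imply that the limit in the third exists (Li and Qin, 2024, Theorem 2).

The *sweep chain* $W_t=(X_{k(t-1)+1},\dots,X_{kt})$ is time homogeneous. Denote its kernel by $K$, its stationary law by $\varpi$, and the adjoint of $K$ in $L^2(\varpi)$ by $K^*$. Set $\omega_t(w)=\|K^t(w,\cdot)-\varpi\|_{\rm TV}$. If $x$ is the last coordinate of $w$, then $\omega_t(w)\le\|\tilde K^{t-1}(x,\cdot)-\pi\|_{\rm TV}$. So $K$ is Harris ergodic, and $\varpi(\omega_t)$ decays *rapidly*, meaning faster than every power of $t$. Define
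$$
F(W_t)=(k\Sigma)^{-1/2}\sum_{i=1}^k\{f(X_{k(t-1)+i})-\theta\},\qquad S_t=\sum_{s=1}^tF(W_s).
$$

### 2.2. Long-run cumulants

We use formal power series in $\lambda\in\mathbb R^d$. Identities and expectations are understood coefficient by coefficient, so exponential moments are not needed. For a series $c$, let $c_j$ be its homogeneous part of degree $j$, and let $|c_j|$ be the sum of the absolute values of the coefficients of $c_j$.

**Lemma 1.** *Under Condition A, there are a deterministic series $\psi(\lambda)$ with $\psi_0=0$ and series $r(\lambda;w)$, $r^*(\lambda;w)$ with $r_0=r_0^*=1$ such that, $\varpi$-almost everywhere,*
$$
K(e^{\lambda\cdot F}r)=e^\psi r,\qquad e^{\lambda\cdot F}K^*r^*=e^\psi r^*. \tag{3}
$$
*The coefficients of $r$ and $r^*$ lie in $L^p(\varpi)$ for every $p<\infty$. For the stationary chain, each coefficient of $\log Ee^{\lambda\cdot S_t}-t\psi(\lambda)$ is bounded in $t$, and $\|S_t\|_{L^p}\le C_p\sqrt t$.*

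This is a formal version of the classical eigenvalue perturbation method. It is proved in Appendix A.

The lemma shows that $j!\,\psi_j(u)$ is the limit of $t^{-1}$ times the $j$th cumulant of $u\cdot S_t$. Our normalization gives
$$
\psi(\lambda)=\tfrac12\|\lambda\|^2+\Delta(\lambda),\qquad \Delta=\sum_{j\ge3}\psi_j .
$$
Define $m=\inf\{j\ge3:\psi_j\not\equiv0\}$, which may be infinite.

### 2.3. Couplings with lookahead

A coupling of $\{X_t\}$ and $\{C(t)\}$ has *lookahead* $L(\cdot)$ if, for every $t$, the vector $(C(1),\dots,C(t))$ is conditionally independent of the whole chain given $\{X_s:s\le t+L(t)\}$. This holds, for example, if the vector is a function of those states and of randomness independent of the chain.

## 3. Main Results

### 3.1. The optimal exponent

**Theorem 1.** *Assume Condition A and $m<\infty$. Let $\beta\in[0,1]$ and $0\le\rho<\rho_*(\beta)$. Every coupling with lookahead $O(t^\beta)$ satisfies*
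$$
\lim_{n\to\infty}P\Big(\max_{t\le n}\|R(t)\|\le n^\rho\Big)=0 .
$$
*Moreover, the event $\{R(n)=O(n^\rho)\}$ has probability zero.*

**Theorem 2.** *Assume Condition A.*

1. *If $m<\infty$, $\beta\in[0,1]$ and $\rho>\rho_*(\beta)$, then (1) holds for some coupling with lookahead $t^\beta$.*
2. *If $m<\infty$ and $\rho>\rho_m$, or if $m=\infty$ and $\rho>0$, then (1) holds for some coupling with lookahead zero.*

**Corollary 1.** *Assume Condition A and $m<\infty$. Every positive exponent is attainable with lookahead $t^\beta$ if and only if $\beta\ge\beta_m$.*

**Remark 1.** Since $\beta_m\le1/2$, a lookahead of $\sqrt t$ always suffices for every positive exponent under Condition A. This is less than one batch of the length $n^{0.51}$ used in the experiments of Li and Qin. When the long-run third cumulant is nonzero, no smaller power of $t$ suffices.

**Remark 2.** The couplings in Theorem 2 depend on $\rho$ and on the transition kernels. We do not decide the case $\rho=\rho_*(\beta)$.

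Below, an unadorned $C$ is a constant that does not depend on $n$ or on the time index. Note that $1/\rho_m=2/\beta_m+2^m-2$, so the two branches of $\rho_*$ meet at $\beta=2\rho_m<\beta_m$.

### 3.2. Establishing the lower bound

The repeated square roots in Step 4 resemble those in the lemma of Norris (1986), although that lemma is not used.

**Proof of Theorem 1.** The second assertion follows from the first, applied with a slightly larger $\rho$.

Choose a unit vector $u$ with $\psi_m(u)\ne0$. In this proof, $S_t$ stands for $u\cdot S_t$, all series are evaluated at $\lambda u$ with $\lambda$ scalar, and a subscript $j$ denotes the coefficient of $\lambda^j$. Put $\bar B_t=k^{-1/2}u\cdot B(kt)$ and $D_t=S_t-\bar B_t$. Then $|D_t|\le C\|R(kt)\|$.

Replace $\beta$ by $\max\{\beta,2\rho_m\}$, which does not change $\rho_*(\beta)$. Then increase $\beta$ and $\rho$ slightly. It now suffices to show that $P(\max_{t\le2n}|D_t|\le n^\rho)\to0$ when the lookahead is $o(t^\beta)$ and
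$$
0<2\rho\le\beta,\qquad (2^m-2)\rho+\beta/\beta_m<1. \tag{4}
$$

*Step 1: blocks.* Set
$$
b=\lceil n^\beta\rceil,\quad T=\lfloor n/b\rfloor,\quad t_i=n+ib,\quad \alpha=n^\rho b^{-1/2}\le1,\quad \epsilon=\psi_m(u)\,b^{1-m/2}.
$$
Let $\mathcal G_i=\sigma(\bar B_s:s\le t_i)$ and $\mathcal F_i=\mathcal G_i\vee\sigma(X_s:s\le kt_{i+1})$. For large $n$ and $i\le T$, we have $L(kt_i)\le kb$. So, given $\mathcal F_i$, the sweep chain continues from $W_{t_{i+1}}$ with kernel $K$.

Let $\nu_n$ be the law of $W_n$. The Hahn decomposition gives a set $\mathcal A_n$ on which $\nu_n\le2\varpi$ and off which $\nu_n\ge2\varpi$. Then $\nu_n(\mathcal A_n^c)\le2\|\nu_n-\varpi\|_{\rm TV}\to0$. On $\{W_n\in \mathcal A_n\}$, the law of $\{W_t\}_{t\ge n}$ is at most twice its stationary law. Define
$$
I_i=\mathbb I\{W_n\in \mathcal A_n,\ |D_{t_s}|\le n^\rho\text{ for }0\le s\le i\},\qquad J_i=I_i-I_{i+1}.
$$
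Our goal is to show that $EI_T\to0$.

Introduce the series
$$
\begin{aligned}
V_i&=\exp\{\lambda(S_{t_{i+1}}-\bar B_{t_i})/\sqrt b-\lambda^2/2\}\,r(\lambda/\sqrt b;W_{t_{i+1}}),\\
H_i&=\exp\{\lambda(\bar B_{t_{i+1}}-\bar B_{t_i})/\sqrt b-\lambda^2/2\}.
\end{aligned}
$$
The series $H_i$ is $\mathcal G_{i+1}$-measurable, and $E(H_{i,j}\mid\mathcal G_i)=0$ for $j\ge1$. The variable $\bar B_{t_{i+1}}$ cancels from the product $H_iV_{i+1}$. Hence (3) gives, on $\{I_i=1\}$,
$$
E(H_iV_{i+1}\mid\mathcal F_i)=e^{b\Delta(\lambda/\sqrt b)}V_i=(1+\epsilon\lambda^m+\cdots)V_i. \tag{5}
$$

By Lemma 1 and the bound $I_i|D_{t_i}|\le\sqrt b$, the coefficients of $H_i$, $I_iV_i$ and $I_iH_iV_{i+1}$ are bounded in every $L^p$. We also have
$$V_i=H_i\,e^{\lambda D_{t_{i+1}}/\sqrt b}\,r(\lambda/\sqrt b;W_{t_{i+1}})$$
and $b^{-1/2}\le\alpha$. Therefore
$$
\|I_{i+1}(V_{i,j}-H_{i,j})\|_{L^p}\le C_p\,\alpha,\qquad 0\le j\le m. \tag{6}
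$$

*Step 2: conditional moments.* For $0\le j\le m$, define
$$
a_{i,j}=E(I_iV_{i,j}\mid\mathcal G_i),\qquad \xi_{i,j}=a_{i+1,j}-E(a_{i+1,j}\mid\mathcal G_i).
$$
For a sequence $Y_i$, write $\langle Y\rangle_p=(T^{-1}\sum_{i=0}^{T-1}E|Y_i|^p)^{1/p}$. Put $v_j=\langle\xi_{\cdot,j}\rangle_2$. At most one $J_i$ is nonzero, so $\langle J\rangle_p\le T^{-1/p}$.

Multiply (5) by $I_i$, write $I_i=I_{i+1}+J_i$ on the left side, and condition on $\mathcal G_i$. Since $H_{i,l}$ is conditionally centered for $l\ge1$, we obtain
$$
E(a_{i+1,j}\mid\mathcal G_i)=a_{i,j}+\epsilon\,a_{i,0}\,\mathbb I\{j=m\}-\delta_{i,j}, \tag{7}
$$
where
$$
\delta_{i,j}=E\Big\{J_i(H_iV_{i+1})_j+\sum_{l=1}^jH_{i,l}\,\xi_{i,j-l}\ \Big|\ \mathcal G_i\Big\}.
$$
For each fixed $p'\in[1,2)$, Hölder's inequality gives
$$
\langle\delta_{\cdot,j}\rangle_{p'}\le C\Big(T^{-1/2}+\sum_{l<j}v_l\Big). \tag{8}
$$

For $j<m$, (7) gives $E\xi_{i,j}^2=Ea_{i+1,j}^2-E(a_{i,j}-\delta_{i,j})^2$. Summing over $i$ yields
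$$
v_j^2\le C/T+2\langle a_{\cdot,j}\,\delta_{\cdot,j}\rangle_1 . \tag{9}
$$
Since $0\le a_{i,0}\le1$ and $\delta_{i,0}=E(J_i\mid\mathcal G_i)$, it follows that $v_0^2\le C/T$.

*Step 3: the moments of positive order are small.* For $j\ge1$,
$$
a_{i,j}=E\{J_iV_{i,j}+I_{i+1}(V_{i,j}-H_{i,j})+\xi_{i,0}H_{i,j}\mid\mathcal G_i\}.
$$
Fix $2<p<s$. Since $|\xi_{i,0}|\le1$, we have $\langle\xi_{\cdot,0}\rangle_s\le v_0^{2/s}\le CT^{-1/s}$. Hölder's inequality and (6) now give
$$
\langle a_{\cdot,j}\rangle_p\le C\bar\alpha,\qquad \bar\alpha:=\alpha+T^{-1/s}. \tag{10}
$$

*Step 4: iteration.* Use (8), (9) and (10) with $p'=p/(p-1)$. Because $T^{-1/2}\le\bar\alpha$,
$$
v_j^2\le C\bar\alpha\Big(T^{-1/2}+\sum_{l<j}v_l\Big),\qquad 1\le j<m.
$$
By induction, $v_j\le C\bar\alpha\,(T^{-1/2}/\bar\alpha)^{2^{-j}}$ for $0\le j<m$.

Take expectations in (7) with $j=m$, and average over $i$. Since $Ea_{i,0}\ge EI_T$, (8) gives
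$$
|\epsilon|\,EI_T\le C/T+\langle\delta_{\cdot,m}\rangle_1\le C\bar\alpha^{\,1-2^{1-m}}\,T^{-2^{-m}}.
$$
Raising this to the power $2^m$,
$$
(EI_T)^{2^m}\le C\,b^{(m-2)2^{m-1}}\,T^{-1}\big\{\alpha^{2^m-2}+T^{-(2^m-2)/s}\big\}.
$$

The first term is of order $n^{(2^m-2)\rho+\beta/\beta_m-1}$, which tends to zero by (4). At $s=2$, the second term would be of order $(b^{m-1}/n)^{2^{m-1}}$. This is a negative power of $n$, because $(m-1)\beta\le\beta/\beta_m<1$. So the second term also tends to zero if $s$ is close enough to $2$. ∎

### 3.3. A coupling that attains the bound

We first replace the chain by short independent blocks. We then merge these into long blocks and apply a feedback rule to the long block sums. The output is approximately Gaussian in total variation, and a final correction makes its law exact.

#### 3.3.1. Parameters and tools

Fix an integer $m\ge3$ such that $\Delta_j=0$ for $j<m$. We do not need $\Delta_m\ne0$ here. Fix $\rho$ and $\beta$ with
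$$
0<2\rho<\beta<1,\qquad (2^m-2)\rho+\beta/\beta_m>1. \tag{11}
$$
Let $n$ be a large power of two and let $\eta\in(0,\rho/2)$. Let $\ell$ and $b$ be the largest powers of two not exceeding $n^\eta$ and $n^\beta$, respectively. Put
$$
T=n/b,\quad \tau=n^{-\eta},\quad \alpha=n^\rho b^{-1/2},\quad \epsilon=b^{1-m/2},\quad \gamma=\epsilon\,\alpha^{-1}\tau^{-m}.
$$
We have $\epsilon/\alpha\le n^{-\rho}$, and $T\alpha^2(\epsilon/\alpha)^{2^m}$ is of order $n^{1-(2^m-2)\rho-\beta/\beta_m}$. We may therefore fix $\eta$ so small that, for large $n$,
$$
\epsilon^{1/m}\le\tau,\qquad \gamma\le\tau,\qquad T\alpha^2\gamma^{2^m}\le1. \tag{12}
$$

Fix an integer $N\ge\max\{m,18/\eta\}$, and write $[c]=c_0+\dots+c_N$. For signed measures, $\mu\approx\mu'$ means that the total variation norm of $\mu-\mu'$ is $O(n^{-3})$. Markov kernels do not increase this norm.

Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$, and let $\varphi$ be the standard normal density in whichever dimension is in use. For a polynomial $c$, let $\mathcal E_v(c)=c(-\nabla)\varphi_v$. This signed density has Laplace transform $c(\lambda)e^{v\|\lambda\|^2/2}$. In particular,
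$$\mathcal E_v(c)*\mathcal E_{v'}(c')=\mathcal E_{v+v'}(cc').$$

The next three lemmas are proved in Appendix B.

**Lemma 2.**

1. *If $\deg c\le2N$, then $\|\mathcal E_v(c)\|_{L^1}\le C\sum_j|c_j|v^{-j/2}$.*
2. *If $\deg c\le N$ and $x\in\mathbb R^d$, then*
$$\big\|\mathcal E_v(c)(\cdot-x)-\mathcal E_v([ce^{\lambda\cdot x}])\big\|_{L^1}\le Cv^{-(N+1)/2}\sum_j|c_j|\,\|x\|^{N+1-j}.$$
3. *Let $\mu$ be a signed density of mass one on $\mathbb R^d$ or $\mathbb R^{2d}$. Suppose that $\mu/\varphi-1$ is a polynomial of degree at most $2N$ with coefficients $O(\delta)$, where $\delta(\log n)^{2N}\to0$. Define $\mu^\circ$ by replacing $\mu$ with $\varphi$ outside the ball of radius $\log n$ and normalizing. For large $n$, $\mu^\circ$ is a probability density, $\mu^\circ\approx\mu$, and $|\log(\mu^\circ/\varphi)|\le C\delta(\log n)^{2N}$.*

**Lemma 3.** *Let $q,q'$ be probability densities of $(x,y)\in\mathbb R^d\times\mathbb R^d$ such that $|\log(q/\varphi)|$ and $|\log(q'/\varphi)|$ are at most $\delta$. There is a map $\mathsf T$ that preserves $x+y$, moves every point by at most $C\delta$, and carries the conditional law of $q$ given $x+y$ to that of $q'$. It is jointly measurable in any parameters on which $q$ and $q'$ depend measurably.*

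In particular, if the laws of $x+y$ under $q$ and $q'$ are related by $\approx$, then so are $q'$ and the image of $q$ under $\mathsf T$.

**Lemma 4.** *Let $(\tilde C(1),\dots,\tilde C(M))$ have law $Q$ on $(\mathbb R^d)^M$, let $Q_0$ be the standard normal law, and let $\delta\in(0,1)$. There is a sequence $(C(1),\dots,C(M))$ with law $Q_0$ such that $C(t)$ is a function of $\tilde C(1),\dots,\tilde C(t)$ and independent randomness, and*
$$
P\{C(t)\ne\tilde C(t)\text{ for some }t\}\le\delta+\delta^{-1}\|Q-Q_0\|_{\rm TV}.
$$
*The construction is measurable in any parameter on which $Q$ depends measurably.*

For $\ell\le v\le b$, define $g^{(v)}=[\exp\{v\Delta(\lambda/\sqrt v)\}]$. A term of degree $j$ contains at most $j/m$ factors of $v\Delta$. Thus
$$
g^{(v)}_0=1,\qquad g^{(v)}_j=0\quad(0<j<m),\qquad |g^{(v)}_j|\le Cv^{j/m-j/2}\le Cv^{-j/6}. \tag{13}
$$
Lemma 2(3) applies with $\delta=v^{-1/2}$. We set $q_v=\mathcal E_1(g^{(v)})^\circ$.

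#### 3.3.2. From the chain to independent blocks

The next construction uses the Bayes updating familiar from intertwinings of Markov chains (Diaconis and Fill, 1990).

**Lemma 5.** *Start the sweep chain from $W_0=w$. There are vectors $Y_1,\dots,Y_{n/\ell}$, with $Y_i$ a function of $W_1,\dots,W_{i\ell}$ and independent randomness, whose joint law is within $O(n^{-1})+\omega_\ell(w)$ of $q_\ell^{\otimes n/\ell}$ in total variation. Outside an event of probability at most $O(n^{-1})+\omega_\ell(w)$,*
$$
\max_{i\le n/\ell}\big\|S_{i\ell}-\sqrt\ell\,(Y_1+\dots+Y_i)\big\|\le\|S_\ell\|+3\ell\log n. \tag{14}
$$

**Proof.** Consider the signed measure
$$
\Lambda(dw,dy)=\varpi(dw)\,\mathcal E_{\ell^2}([r^*(\cdot\,;w)])(y)\,dy.
$$
Define a probability measure $\Lambda^\circ$ with first marginal $\varpi$ as follows. If $\max_{j\le N}|r_j^*(w)|\le\sqrt\ell$, give $y/\ell$ the conditional density $\mathcal E_1([r^*(\lambda/\ell;w)])^\circ$. Otherwise give it the density $\varphi$. The coefficients of $r^*$ have all moments, so Lemma 2 gives $\Lambda^\circ\approx\Lambda$.

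Give $(W_0,D)$ the signed law $\Lambda$, and run the chain. We claim that, for $s\le\ell$, the signed law of $(W_s,D+S_s)$ is within $Cs\ell^{-N/2-1}$ of
$$
\varpi(dw)\,\mathcal E_{\ell^2}([e^{s\psi}r^*(\cdot\,;w)])(y)\,dy. \tag{15}
$$
To pass from $s$ to $s+1$, apply Lemma 2(2) with $x=F(W_{s+1})$. Since $\psi_1=0$, we have $|(e^{s\psi})_j|\le C\ell^{j/2}$, so the expected error is at most $C\ell^{-N/2-1}$. Integrating out $W_s$ replaces $e^{\lambda\cdot F(W_{s+1})}r^*(\lambda;W_s)$ by $e^\psi r^*(\lambda;W_{s+1})$, by (3). This proves the claim.

Next, let $(W,D',Y)$ have law $\Lambda^\circ\otimes q_\ell$. Up to $\approx$, the law of $(W,D'+\sqrt\ell\,Y)$ is
$$
\varpi(dw)\,\big\{\mathcal E_{\ell^2}([r^*(\cdot\,;w)][e^{\ell\Delta}])*\varphi_\ell\big\}(y)\,dy .
$$
Discard the terms of degree above $N$ by Lemma 2(1). Then apply Lemma 2(2) and average over $x\sim\varphi_\ell$. Each operation costs $O(\ell^{-N/2})$, and the result is (15) with $s=\ell$. Hence, when $(W_0,D)\sim\Lambda^\circ$,
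$$
\operatorname{Law}(W_\ell,D+S_\ell)\approx\operatorname{Law}(W,D'+\sqrt\ell\,Y). \tag{16}
$$

We now define the sequence. Draw $Y_1\sim q_\ell$ independently, and draw $D_1$ from $\Lambda^\circ$ conditioned on its first coordinate being $W_\ell$. Given $D_i$, draw $(D_{i+1},Y_{i+1})$ from the conditional law of $(D',Y)$ given
$$
W=W_{(i+1)\ell},\qquad D'+\sqrt\ell\,Y=D_i+S_{(i+1)\ell}-S_{i\ell}.
$$
All densities involved are positive, so Bayes' formula defines this law everywhere.

Suppose first that $W_\ell\sim\varpi$. By (16) and induction, the law of $(Y_1,\dots,Y_i,W_{i\ell},D_i)$ is within $O(in^{-3})$ of $q_\ell^{\otimes i}\otimes\Lambda^\circ$. So, outside an event of probability $O(n^{-1})$, we have $\|Y_1\|\le\log n$ and $\max_i\|D_i\|\le\ell\log n$. The bound (14) then follows from
$$
S_{i\ell}-\sqrt\ell\,(Y_1+\dots+Y_i)=S_\ell-\sqrt\ell\,Y_1+D_i-D_1.
$$
Starting from $w$ changes the law of $W_\ell$, and hence the joint law of all the $(Y_i,D_i)$, by at most $\omega_\ell(w)$. ∎

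#### 3.3.3. Merging blocks

This step is the dyadic scheme of KMT. See also Davie (2014) for a vector version.

Suppose that $x,y$ are independent with density $q_v$, where $\ell\le v<b$. The polynomial $g^{(v)}(\lambda/\sqrt2)^2$ agrees with $g^{(2v)}$ up to degree $N$. By (13), its other coefficients are $O(v^{-N/6})=O(n^{-3})$. So the law of $(x+y)/\sqrt2$ is $\approx q_{2v}$.

Apply Lemma 3 with $q=q_v\otimes q_v$ and $q'=\varphi$. Put $(x',y')=\mathsf T(x,y)$ and $G=(x'-y')/\sqrt2$. Then $G$ is standard normal and independent of $x+y$. For all $x,y$,
$$
\big\|G-(x-y)/\sqrt2\big\|\le Cv^{-1/2}(\log n)^{2N}. \tag{17}
$$
We call the map $(x,y)\mapsto((x+y)/\sqrt2,\,G)$ a *merge*.

Merge consecutive pairs of the $Y_i$ from Lemma 5. Merge the resulting normalized sums in pairs, and continue until they represent blocks of length $b$. Call the final normalized sums $\bar Y_1,\dots,\bar Y_T$. There are fewer than $n$ merges, and their errors add. This proves the following lemma.

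**Lemma 6.** *The joint law of $(\bar Y_1,\dots,\bar Y_T)$ and all the vectors $G$ is within $O(n^{-1})+\omega_\ell(w)$ of the product of $q_b^{\otimes T}$ and a standard normal law.*

#### 3.3.4. A feedback construction

The next lemma is the main step. It looks one block ahead and keeps the accumulated error far below the fluctuation of a single block.

**Lemma 7.** *Let $\bar Y_1,\dots,\bar Y_{T+1}$ be i.i.d. with density $q_b$. There are $Z_1,\dots,Z_T$, with $Z_i$ a function of $\bar Y_1,\dots,\bar Y_{i+1}$, whose joint law is within $O(\tau)$ of the standard normal law in total variation. For every value of the input,*
$$
\max_{i\le T}\Big\|\sum_{s=1}^i(\bar Y_s-Z_s)\Big\|\le C\alpha(\log n)^{2N}. \tag{18}
$$

**Proof.** *Step 1: a linear recursion.* Write $g=g^{(b)}$. Set $\gamma_0=0$ and, for $j\ge1$,
$$
\gamma_j=\gamma^{\,2^{(m-j)_+}},\qquad A_j=\alpha\tau^j .
$$
Then $\gamma_{j+1}\le\gamma_j^{1/2}$ for $j\ge1$. By (12) and (13),
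$$
|g_j|\le C\epsilon^{j/m}\le C\epsilon\tau^{j-m}=C\gamma A_j,\qquad j\ge m. \tag{19}
$$

We define polynomials $a_i=a_i(\lambda;z_1,\dots,z_i)$ of degree at most $N$ in $\lambda$, starting from $a_0=g$. Given $a_i$, put
$$
u_i=[(g-1)a_i]+\sum_{j=1}^N\gamma_ja_{i,j},\qquad h_i=\sum_{j=1}^N\frac1j\nabla u_{i,j}.
$$
Euler's identity gives $\lambda\cdot h_i=u_i$. Define
$$
a_{i+1}=[ga_i]+h_i\cdot(z_{i+1}-\lambda). \tag{20}
$$
Degree by degree, this reads
$$
a_{i+1,j}=(1-\gamma_j)a_{i,j}+h_{i,j}\cdot z_{i+1},\qquad 0\le j\le N. \tag{21}
$$

Suppose that $|a_{i,0}|\le2$ and $|a_{i,j}|\le A_j$ for $j\ge1$. The degree $j$ part of $(g-1)a_i$ vanishes for $j<m$. For $j\ge m$ it has size at most $C\gamma A_j$, by (19) and $\alpha\le1$. Hence
$$
|h_{i,j}|\le C\gamma_{j+1}A_{j+1},\qquad j\ge0. \tag{22}
$$
Since $h_i$ is linear in $a_i$, the same implication holds with $L^p$ norms in place of absolute values.

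*Step 2: stability.* Let the $z_i$ be i.i.d. standard normal, and fix $p\ge2$. We claim that, for large $n$ and all $i\le T$,
$$
\|a_{i,0}-1\|_{L^p}\le C_p\tau,\qquad \|a_{i,j}\|_{L^p}\le C_p\tau A_j\quad(j\ge1). \tag{23}
$$
For $i=0$ this follows from (19) and $\gamma\le\tau$.

Assume that $\|a_{s,0}\|_{L^p}\le2$ and $\|a_{s,j}\|_{L^p}\le A_j$ for all $s\le i$ and $j\ge1$. Burkholder's inequality implies $\|\sum d_s\|_{L^p}\le C_p(\sum\|d_s\|_{L^p}^2)^{1/2}$ for martingale differences $d_s$. Solving (21) and using (22), we get
$$
\|a_{i+1,j}\|_{L^p}\le|g_j|+C_p\gamma_j^{-1/2}\gamma_{j+1}A_{j+1}\le C_p\tau A_j,\qquad j\ge1.
$$
For $j=0$, (12) gives
$$
\|a_{i+1,0}-1\|_{L^p}\le C_p\sqrt T\,\gamma_1A_1=C_p\tau\,(T\alpha^2\gamma^{2^m})^{1/2}\le C_p\tau .
$$
The constant $C_p$ does not depend on $i$. Once $C_p\tau\le1$, the induction closes and (23) follows.

Call $(z_1,\dots,z_i)$ *good* if $|a_{i,0}-1|\le1/2$ and $|a_{i,j}|\le A_j$ for all $j\ge1$. By (23) and Markov's inequality, the probability of not being good decays faster than every power of $n$, uniformly in $i$.

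*Step 3: the coupling.* For a good history, define two signed densities of mass one on $\mathbb R^{2d}$:
$$
\mu(x,y)=\frac{\mathcal E_1(a_i)(x)\,\mathcal E_1(g)(y)}{a_{i,0}},\qquad
\mu'(x,y)=\frac{\varphi(x)\,\mathcal E_1\big(a_{i+1}(\cdot\,;z_1,\dots,z_i,x)\big)(y)}{a_{i,0}}.
$$
By (19), (21) and (22), both satisfy the hypothesis of Lemma 2(3) with $\delta=\alpha$.

Under $\mu$, the sum $x+y$ has density $\mathcal E_2(ga_i)/a_{i,0}$. Under $\mu'$, it has density $\mathcal E_2([ga_i])/a_{i,0}$. The second formula follows by taking Laplace transforms in (20) and using
$$\int(x-\lambda)e^{\lambda\cdot x}\varphi(x)\,dx=0.$$
Both $|g_j|$ and $|a_{i,j}|$ are $O(\tau^j)$. So these two densities differ by $O(\tau^{N+1})=O(n^{-3})$ in $L^1$.

Let $\mathsf T_{z_1,\dots,z_i}$ be the map of Lemma 3 for $\mu^\circ$ and $(\mu')^\circ$. The image of $\mu$ under this map is $\approx\mu'$. For a history that is not good, use the identity map. Put $U_0=\bar Y_1$ and
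$$
(Z_{i+1},U_{i+1})=\mathsf T_{Z_1,\dots,Z_i}(U_i,\bar Y_{i+2}),\qquad 0\le i<T.
$$
The maps preserve sums, so $U_i-Z_{i+1}=\sum_{s\le i+1}(\bar Y_s-Z_s)$. They move points by at most $C\alpha(\log n)^{2N}$. This proves (18).

*Step 4: the law of the output.* Let $\Pi_i$ be the signed measure with density $\varphi(z_1)\cdots\varphi(z_i)\,\mathcal E_1(a_i)(u)$. Apply one step of the above recursion to $\Pi_i$.

Over good histories, the result is $\approx\Pi_{i+1}$, by Step 3 and $q_b\approx\mathcal E_1(g)$. Over the other histories, both measures have total variation norm $O(n^{-3})$, by Lemma 2(1), (23) and the Cauchy–Schwarz inequality.

The law of $U_0$ is $\approx\Pi_0$. Hence the law of $(Z_1,\dots,Z_T,U_T)$ is within $O(n^{-2})$ of $\Pi_T$. The $z$-marginal of $\Pi_T$ has density $a_{T,0}$ with respect to the standard normal law. The first bound in (23) completes the proof. ∎

#### 3.3.5. Establishing the SIP

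**Proof of Theorem 2.** We first work with exponents satisfying (11).

*Step 1: one stage.* Start from $W_0=w$, and construct $\bar Y_1,\dots,\bar Y_T$ and the vectors $G$ as above. Draw $\bar Y_{T+1}\sim q_b$ independently, and apply the functions of Lemma 7.

Now undo the merges, starting from $Z_i$ in place of $\bar Y_i$. Each reverse step sends $(z,G)$ to $((z+G)/\sqrt2,(z-G)/\sqrt2)$. This orthogonal transformation produces vectors $Y'_1,\dots,Y'_{n/\ell}$. Replace each $Y'_i$ by $k\ell$ standard normal vectors conditioned to have sum $\sqrt{k\ell}\,Y'_i$. Call the resulting sequence $\tilde C(1),\dots,\tilde C(kn)$, and call its law $Q_w$. Lemmas 6 and 7 give
$$
\|Q_w-Q_0\|_{\rm TV}\le C\tau+\omega_\ell(w). \tag{24}
$$
The output in the $i$th long block uses the chain only through block $\min\{i+1,T\}$. So $\tilde C(t)$ uses it only through update $\min\{t+2kb,kn\}$.

Consider the discrepancy $\sqrt\ell\sum_{s\le i}(Y_s-Y'_s)$. At the ends of long blocks it is at most $Cn^\rho(\log n)^{2N}$, by (18). By (17), its value at the midpoint of a merged interval differs from the average of its two endpoint values by at most $C(\log n)^{2N}$. There are at most $\log_2n$ levels of merges. So, whenever (14) holds,
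$$
\max_{i\le n/\ell}\Big\|S_{i\ell}-k^{-1/2}\sum_{t\le ki\ell}\tilde C(t)\Big\|\le\|S_\ell\|+Cn^\rho(\log n)^{2N+1}. \tag{25}
$$

*Step 2: joining the stages.* Fix a large power of two $n_0$, and draw $C(1),\dots,C(kn_0)$ independently of the chain. For each power of two $n\ge n_0$, run Step 1 on sweeps $n+1,\dots,2n$ with fresh auxiliary randomness. Apply Lemma 4 with $Q=Q_{W_n}$ and $\delta=\tau^{1/2}$. Use the result as $C(kn+1),\dots,C(2kn)$.

Let $\mathcal H_n$ be generated by $X_0,\dots,X_{kn}$ and all auxiliary randomness used before this stage. Earlier outputs are $\mathcal H_n$-measurable. Given $\mathcal H_n$, the new outputs are exactly standard normal. Thus the whole sequence $\{C(t)\}$ is i.i.d. standard normal. The lookahead is zero for $t\le kn_0$ and at most $2kt^\beta$ afterwards.

Say that a stage fails if its version of (25) fails or if Lemma 4 changes an output. By (24) and Lemma 5, the conditional probability of failure given $\mathcal H_n$ is at most
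$$
C\tau^{1/2}+C\tau^{-1/2}\omega_\ell(W_n).
$$

For the stationary chain, the Borel–Cantelli lemma shows that, almost surely, $\omega_\ell(W_n)\le\tau$ at all late stages and $\|f(X_t)\|=O(t^\eta)$. These are tail events. By Harris ergodicity, they have probability one under every initial distribution. The conditional Borel–Cantelli lemma then shows that only finitely many stages fail.

Within a short block of stage $n$, both partial sums change by $O(n^{2\eta})$ almost surely, and $2\eta<\rho$. Summing (25) over the stages gives
$$
R(t)=O\big(t^\rho(\log t)^{2N+1}\big)\quad\text{almost surely.} \tag{26}
$$

*Step 3: lookahead zero.* From here on, $\rho$ and $\beta$ are as in the theorem. Suppose $m<\infty$ and $\rho>\rho_m$. Choose $\beta'$ with $2\rho_m<\beta'<\min\{2\rho,1\}$. The pair $(\rho_m,\beta')$ satisfies (11), so Steps 1 and 2 apply to it.

In each stage, insert $2kb$ independent standard normal vectors at the start and discard the last $2kb$ outputs. The new sequence is i.i.d. standard normal and has lookahead zero. Within a stage, each partial sum changes by two sums of at most $2kb$ consecutive normal vectors. Almost surely this change is $O(n^{\beta'/2}\log n)$, uniformly over the stage. Together with (26), this gives (1).

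If $m=\infty$, run the same construction with a finite $m$ for which $\rho_m<\rho$. This proves part 2. It also proves part 1 for $\beta\le2\rho_m$.

*Step 4: positive lookahead.* Suppose $\beta>2\rho_m$ and $\rho>\rho_*(\beta)$. By continuity of $\rho_*$, we can choose $\beta'\in(2\rho_m,\beta)$ and $\rho'$ such that
$$
\rho_*(\beta')<\rho'<\min\{\rho,\rho_m\}.
$$
The pair $(\rho',\beta')$ satisfies (11), and (26) gives (1). For $n_0$ large, the lookahead $2kt^{\beta'}$ is at most $t^\beta$ whenever $t>kn_0$. ∎

## 4. Examples

Li and Qin compare cyclic samplers with homogeneous counterparts by effective sample size. We compare a cyclic chain with its homogeneous subchains $\{X_{kt+i}\}_{t\ge0}$ by the lookahead that they need.

Both targets below are product measures, so $\tilde K(x,\cdot)=\pi$. Condition A and the minorization condition of Li and Qin both hold. We take $X_0\sim\pi$, which makes every homogeneous subchain i.i.d.

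### 4.1. A Gibbs sampler with exactly Gaussian subchains

Let $\pi$ be the law of two independent standard normal variables $(U,V)$. Update them alternately, and let
$$
f(u,v)=u\,\mathbb I\{u>0\}-|v|\,\mathbb I\{u\le0\}.
$$
Then $f(U,V)$ is standard normal. Each homogeneous subchain therefore satisfies (1) with zero error and zero lookahead.

The full sequence $f(X_t)$ is 1-dependent, since consecutive terms share one coordinate. Put $\mu_j=E(f^j\mid U)$, $\nu_j=E(f^j\mid V)$ and $c=\sqrt{2/\pi}$. Then $(\mu_1,\mu_2)$ equals $(U,U^2)$ if $U>0$ and $(-c,1)$ otherwise. Also, $\nu_1=(c-|V|)/2$ and $\nu_2=(1+V^2)/2$.

The long-run variance per sweep is $2+2E\mu_1^2+2E\nu_1^2>0$. Expanding the cube of the partial sum and using $E|V|^3=2c$, the third cumulant per sweep is
$$
6E(\mu_1\mu_2)+6E(\nu_1\nu_2)+12E(\mu_1f\nu_1)=3c-\tfrac32c+3c(c^2-1)=3c\big(c^2-\tfrac12\big)>0.
$$
Hence $m=3$. The cyclic sampler has optimal exponent $\min\{1/10,(1-2\beta)_+/6\}$. It needs lookahead $\sqrt t$ to attain every positive exponent, although it only interleaves two i.i.d. Gaussian sequences.

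### 4.2. A modified deterministic scan

Let $U\sim\mathrm{Gamma}(32,1)$ and $V\sim\mathrm{Gamma}(5,1)$ be independent, and let $f(u,v)=u-v$. For $k\ge2$, update $U$ a total of $k-1$ times and then update $V$ once. This is the scan that Li and Qin use in their experiments, with $k=4$.

Each draw of $V$ appears in $k$ consecutive states. Of the draws of $U$ in one sweep, the last appears twice and the others once. For $j\ge2$, the $j$th cumulant per sweep is therefore
$$
(j-1)!\,\big\{32(k-2+2^j)+5(-k)^j\big\}.
$$
This is positive for $j=2$ and $j=4$. For $j=3$ it equals $2\{32(k+6)-5k^3\}$, which vanishes only at $k=4$.

So $m=4$ when $k=4$, and lookahead $t^{1/10}$ suffices for every positive exponent. Every other $k$ has $m=3$ and needs lookahead $t^{1/2}$. So does every homogeneous subchain, because $U-V$ has third cumulant $54$.

# Appendix

## A. Proofs for Section 2

### A.1. Proof of Lemma 1

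Let $\mathcal L=\bigcap_{p<\infty}L^p(\varpi)$, which is closed under products. For $h\in\mathcal L$, the Cauchy–Schwarz inequality gives
$$|K^th-\varpi(h)|\le(2\omega_t)^{1/2}\{K^th^2+\varpi(h^2)\}^{1/2}.$$
Hence
$$
\|K^th-\varpi(h)\|_{L^p}\le2\,\varpi(\omega_t)^{1/(2p)}\,\|h\|_{L^{2p}}. \tag{27}
$$
If $\varpi(h)=0$, duality gives $\|K^{*t}h\|_{L^1}\le2\varpi(|h|\omega_t)$, which decays rapidly. Interpolating with $\|K^{*t}h\|_{L^{2p}}\le\|h\|_{L^{2p}}$ gives rapid decay in $L^p$. So $I-K$ and $I-K^*$ are invertible on the centered elements of $\mathcal L$, by their Neumann series.

In degree $j$, the first equation in (3) has the form $(I-K)r_j=h_j-\psi_j$. Here $h_j$ has coefficients in $\mathcal L$ and is determined by $F$ and the terms of lower degree. Set $\psi_j=\varpi(h_j)$ and solve for $r_j$.

The second equation is solved in the same way, with some series $\psi^*$ in place of $\psi$. Then
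$$
e^\psi\varpi(r^*r)=\varpi\{r^*K(e^{\lambda\cdot F}r)\}=e^{\psi^*}\varpi(r^*r).
$$
The series $\varpi(r^*r)$ has constant term one, so $\psi^*=\psi$.

Define $\mathcal Qh=e^{-\psi}K(e^{\lambda\cdot F}h)$ and $c=\varpi(r^*)/\varpi(r^*r)$. Put $u^{(t)}=\mathcal Q^t1-cr$. By (3),
$$
u^{(t+1)}=\mathcal Qu^{(t)},\qquad \varpi(r^*u^{(t)})=0,\qquad u_0^{(t)}=0.
$$

Suppose that the parts of $u^{(t)}$ of degree below $j$ decay rapidly in every $L^p$. The first two identities show that the same holds for $v^{(t)}=u_j^{(t+1)}-Ku_j^{(t)}$ and for $\varpi(u_j^{(t)})$. Now write
$$
u_j^{(t)}=K^tu_j^{(0)}+\sum_{s<t}K^{t-1-s}v^{(s)},
$$
subtract means, and apply (27). A convolution of two rapidly decaying sequences decays rapidly. So $u_j^{(t)}$ decays rapidly in every $L^p$.

By induction on $j$, each coefficient of $e^{-t\psi}Ee^{\lambda\cdot S_t}=\varpi(\mathcal Q^t1)$ converges. Its constant term is one, so each coefficient of its logarithm converges too. In particular, all cumulants of $S_t$ are $O(t)$. Since $ES_t=0$, the moment–cumulant formula gives $E\|S_t\|^{2p}=O(t^p)$ for every positive integer $p$. ∎

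## B. Proofs for Section 3.3

### B.1. Proof of Lemma 2

By scaling, every derivative of $\varphi_v$ of order $j$ has $L^1$ norm at most $C_jv^{-j/2}$. This gives part 1.

For part 2, expand the translate of $c_j(-\nabla)\varphi_v$ to order $N-j$ in $x$, using the integral form of the remainder. The Taylor polynomials sum to $\mathcal E_v([ce^{\lambda\cdot x}])$. Each remainder involves only derivatives of $\varphi_v$ of order $N+1$, which gives the stated bound.

For part 3, we have $|\mu/\varphi-1|\le C\delta(\log n)^{2N}$ inside the ball. Outside it, Gaussian tail bounds show that $|\mu-\varphi|$ has integral $O(\delta n^{-3})$. So the normalizing constant is $1+O(\delta n^{-3})$, and the assertions follow. ∎

### B.2. Proof of Lemma 3

We use the transformation of Rosenblatt (1952). Change coordinates to $s=(x+y)/\sqrt2$ and $w=(x-y)/\sqrt2$. Under $q$, the conditional density of $w_j$ given $s,w_1,\dots,w_{j-1}$ lies within a factor $e^{\pm2\delta}$ of the standard normal density.

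Let $H$ be the corresponding distribution function, and let $\Phi$ be the standard normal one. Comparing both tails gives
$$
|\operatorname{logit}H-\operatorname{logit}\Phi|\le4\delta.
$$
The derivative of $\operatorname{logit}\Phi$ is $\varphi/\{\Phi(1-\Phi)\}$, which is bounded away from zero. Hence $|\Phi^{-1}(H(w_j))-w_j|\le C\delta$.

These transformations, for $j=1,\dots,d$, form a bijection $\mathsf R_q$. It fixes $s$, moves points by at most $C\delta$, and makes $w$ standard normal given $s$. Take $\mathsf T=\mathsf R_{q'}^{-1}\circ\mathsf R_q$. The formulas involve only integration and inversion of continuous, strictly increasing functions, so they are jointly measurable in parameters. ∎

### B.3. Proof of Lemma 4

All densities in this proof are relative to the standard normal law. Let $L_t$ be the density of the absolutely continuous part of the law of $(\tilde C(1),\dots,\tilde C(t))$. Set $L_t=\infty$ on a null set carrying the singular part. Taking upper limits of likelihood ratios along dyadic partitions gives a version that is jointly measurable in parameters.

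With probability $\delta$, independently of everything else, set $\zeta=0$. Otherwise let $\zeta$ be the first $t$ with $(1-\delta)L_t>1$, or $\infty$ if there is none. Put $C(t)=\tilde C(t)$ for $t<\zeta$. On $\{\zeta>t\}$, the first $t$ outputs have density
$$
\sigma_t=(1-\delta)L_t\,\mathbb I\Big\{\max_{s\le t}(1-\delta)L_s\le1\Big\}\le1.
$$

Let $\bar\sigma_t=\int\sigma_t(\cdot,z)\varphi(z)\,dz$. For $t\ge\zeta$, draw $C(t)$ from the conditional density
$$
z\mapsto\frac{1-\sigma_t(C(1),\dots,C(t-1),z)}{1-\bar\sigma_t(C(1),\dots,C(t-1))}.
$$

Suppose that the first $t-1$ outputs are standard normal. On $\{\zeta\le t\}$ they then have density $1-\bar\sigma_t$, so the denominator is almost surely positive there. The first $t$ outputs have density $1-\sigma_t$ on this event, and density $\sigma_t$ on its complement. By induction, the whole output has law $Q_0$.

Finally, let $A=\{\max_t(1-\delta)L_t>1\}$. Splitting $A$ according to the first crossing time gives $Q_0(A)\le(1-\delta)Q(A)$. Therefore $\delta Q(A)\le\|Q-Q_0\|_{\rm TV}$, and
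$$
P(\zeta\le M)\le\delta+Q(A)\le\delta+\delta^{-1}\|Q-Q_0\|_{\rm TV}.\qquad∎
$$
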